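# Parameter choice by discrepancy principle with inexact minimization: a sharp factor of two

Claude

*Autonomous unpublished manuscript*

We study the computation of the discrepancy parameter when the Tikhonov functional is minimized inexactly and no bound on the minimization error is available. We assume that an interval containing the parameter is known, and that one step of an inner solver lowers the functional by at least an unknown, positive, nondecreasing function of its current error. A model function algorithm is shown to approach the generalized solutions of the discrepancy equation for coercive, weakly lower semicontinuous models, without convexity, uniqueness or continuity assumptions. For any fixed $\gamma\in(0,1/4]$, it reduces a gap measuring the joint error in the minimization and the discrepancy to a given tolerance within $2+12\gamma$ times the number of steps guaranteed for one minimization with the correct parameter, plus a logarithmic term. For convex models this yields an approximate minimizer with approximately the prescribed discrepancy. Over this class of solvers, the factor two is optimal among deterministic methods that work in the convex hull of the computed points.

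*Keywords:* discrepancy principle; inexact minimization; model function; nonsmooth Tikhonov regularization; complexity.

## 1. Introduction

Consider a linear inverse problem

$$Kx=y^\delta, \tag{1.1}$$

where $K$ is a bounded operator on a reflexive Banach space $X$ and $y^\delta$ denotes noisy data. Given a fidelity $\phi(x)=\phi(x,y^\delta)$ and a penalty $\psi$, Tikhonov regularization selects a minimizer $x_\eta$ of

$$J_\eta(x)=\phi(x)+\eta\psi(x). \tag{1.2}$$

For a noise level $\delta^2>0$, the discrepancy principle (Morozov, 1966) asks for a parameter with

$$\phi(x_\eta)=\delta^2. \tag{1.3}$$

Model function methods solve (1.3) by updating a simple approximation of the value function $F(\eta)=\min J_\eta$ (Ito & Kunisch, 1992; Kunisch & Zou, 1998; Xie & Zou, 2002). Jin *et al.* (2012) extended them to nonsmooth models. Their Theorem 3.5 states that a two-parameter iteration, started above the solution, either stops with $\phi(x_\eta)\le\delta^2$ or decreases to the solution. It requires exact minimizers, continuity of $\psi(x_\eta)$ and uniqueness of the solution, and it gives no rate. It does not cover $L^1$–TV, and convergence under inexact minimization is raised there as an open question.

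For least-squares fidelity, Li *et al.* (2024) and Ma *et al.* (2026) proved fast local convergence of outer secant iterations under semismoothness. The level-set methods of Aravkin *et al.* (2019) treat general convex models and inexact subproblems. They need certified upper and lower bounds on the subproblem values, and their total cost bound exceeds that of one subproblem by a logarithmic factor; see also Deng *et al.* (2024) for bundle-level inner solvers. Bachoc *et al.* (2022) allocate work nearly optimally in univariate convex optimization, again using certified enclosures. Schemes that interleave updates of the solution with those of a parameter or dual variable appear in Blomgren & Chan (2002), Mirciu *et al.* (2026) and the preprint arXiv:2612.29615.

In this paper the inner solver is a black box. Neither its rate nor the accuracy of its output is known, and no lower bound on $F$ is computed. Given an interval containing the parameter and a descent condition on the solver, we prove convergence without the exactness, continuity and uniqueness assumptions above. Moreover, up to an additive logarithm, the whole parameter choice costs little more than twice the worst-case cost of one minimization (Theorem 3.4). The factor two cannot be lowered in the oracle model of Theorem 4.1. We are not aware of an earlier result identifying this constant, or giving a constant-factor bound for arbitrary solvers of unknown rate and accuracy.

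Our lower envelope of affine functions and the recovery of a solution by convex combination come from Kelley (1960) and Dantzig & Wolfe (1960). Testing an inexact answer against a target value is related to the oracles of de Oliveira & Sagastizábal (2014). The new ingredient is a slightly asymmetric piecewise linear model function, together with its update rules.

Section 2 reformulates (1.3) and fixes the benchmark. Section 3 gives the algorithm and its analysis. Section 4 treats standard solvers and proves the lower bound.

## 2. Properties of the discrepancy equation

**Assumption 2.1** The functionals $\phi,\psi:X\to[0,\infty]$ are weakly lower semicontinuous and finite at a given point $x_0$, and $J_\eta$ is coercive for every $\eta>0$.

Minimizers $x_\eta$ then exist. We use the variable $\lambda=1/\eta$ and set

$$L(x,\lambda)=\psi(x)+\lambda(\phi(x)-\delta^2),\qquad d(\lambda)=\min_xL(x,\lambda).$$

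The scaled minimization error is

$$e(x,\lambda)=L(x,\lambda)-d(\lambda)=\frac{J_\eta(x)-F(\eta)}{\eta}.$$

The function $\phi(x_\eta)$ is nondecreasing, but may jump. Denote its left and right limits by $\phi_-(\eta)$ and $\phi_+(\eta)$. We call $\eta$ a *generalized solution* of (1.3) if $\phi_-(\eta)\le\delta^2\le\phi_+(\eta)$.

**Lemma 2.2** The function $d$ is finite and concave on $(0,\infty)$, and $d^*:=\sup d\ge0$. A parameter $\eta$ is a generalized solution if and only if $d(1/\eta)=d^*$. Every solution of (1.3) is a generalized solution. If $\psi(x_\eta)$ is continuous, the converse holds and $d$ is differentiable.

*Proof.* The function $d$ is an infimum of affine functions, and $-\lambda\delta^2\le d(\lambda)\le L(x_0,\lambda)$. This gives the first claim.

Since $L(x_\eta,\cdot)\ge d$ with equality at $1/\eta$, the number $\phi(x_\eta)-\delta^2$ is a supergradient there. One-sided limits of supergradients are the one-sided derivatives (Rockafellar, 1970, Theorem 24.1). Hence the right and left derivatives of $d$ at $1/\eta$ are $\phi_-(\eta)-\delta^2$ and $\phi_+(\eta)-\delta^2$. The next two claims follow. Finally, continuity of $\psi(x_\eta)$ implies that of $\phi(x_\eta)=F(\eta)-\eta\psi(x_\eta)$. □

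For an interval $\Lambda=[a,b]\subset(0,\infty)$, put $P(x)=\max_{\lambda\in\Lambda}L(x,\lambda)$.

**Assumptions 2.3**

(a) An interval $\Lambda$ is given whose interior contains $\lambda^\dagger=1/\eta^\dagger$ for some generalized solution $\eta^\dagger$.

(b) For each $\lambda\in\Lambda$ a solver step $T_\lambda$ is available such that

$$L(T_\lambda x,\lambda)\le L(x,\lambda)-\omega(e(x,\lambda))\quad\text{whenever }L(x,\lambda)\le P(x_0). \tag{2.1}$$

Here $\omega$ is nondecreasing, $\omega(0)=0$, and $0<\omega(t)\le t$ for $t>0$.

Exact minimization corresponds to $\omega(t)=t$. The algorithm will not use $\omega$.

The gap $P(x)-d^*$ controls both the minimization error and the discrepancy.

**Lemma 2.4** Let $\rho=\min\{\lambda^\dagger-a,\,b-\lambda^\dagger\}$. Then

$$e(x,\lambda^\dagger)+\rho\,|\phi(x)-\delta^2|\le P(x)-d^*.$$

*Proof.* Evaluate $L(x,\cdot)$ at $\lambda^\dagger\pm\rho$ and take the larger value. □

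Let $E_0=P(x_0)-d^*$. For $0<\varepsilon<E_0$, our benchmark is

$$I(\varepsilon)=\int_\varepsilon^{E_0}\frac{dt}{\omega(t)}.$$

It is the cost of one minimization when the parameter is known.

**Lemma 2.5** Starting from an error of at most $E_0$, repeated application of $T_{\lambda^\dagger}$ gives $e(x,\lambda^\dagger)\le\varepsilon$ within $\lceil I(\varepsilon)\rceil$ steps. If $\omega$ is 1-Lipschitz, the initial error is $E_0$, and (2.1) holds with equality, then at least $I(\varepsilon)-\log(\omega(E_0)/\omega(\varepsilon))$ steps are needed.

*Proof.* The errors $t_n$ satisfy $t_n-t_{n+1}\ge\omega(t_n)$, so $\int_{t_{n+1}}^{t_n}dt/\omega(t)\ge1$ while $t_n>0$. This proves the first claim.

For the second, put $\omega_n=\omega(\max\{t_n,\varepsilon\})$. If $t_n>\varepsilon$, then $\omega(t)\ge\max\{\omega_{n+1},t-t_{n+1}\}$ on $[\max\{t_{n+1},\varepsilon\},t_n]$. The integral of $1/\omega$ over this interval is therefore at most $1+\log(\omega_n/\omega_{n+1})$. Sum over $n$. □

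## 3. Numerical algorithm

Assumptions 2.1 and 2.3 are in force throughout this section.

### 3.1 Model functions

Let $\mathcal X$ consist of $x_0$ and all points returned by the solver so far. Define

$$m(\lambda)=\min_{x\in\mathcal X}L(x,\lambda),\qquad U=\max_{\lambda\in\Lambda}m(\lambda).$$

Then $U\ge d^*$, and $U$ does not increase when points are added. Initially $U-d^*=E_0$.

If $\phi$ and $\psi$ are convex, a convex combination $\bar x$ of at most two stored points satisfies

$$P(\bar x)\le U. \tag{3.1}$$

Indeed, at an interior maximizer of $m$, one can combine two active affine functions to obtain slope zero, and take the same combination of their points. At a maximizing endpoint, one active affine function already has maximum $U$ on $\Lambda$. In view of Lemma 2.4, the task is to reduce $U-d^*$.

Fix $\gamma\in(0,1/4]$ and set

$$q=1+\gamma,\qquad \alpha=\frac{\log(1/\gamma)}{\log q},\qquad \nu=\Big\lceil\frac{2\alpha}{\gamma}\Big\rceil,\qquad S=\max\Big\{\delta^2,\frac{P(x_0)}a\Big\},\qquad B=bS.$$

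Note that $\alpha\ge6$ and $E_0\le P(x_0)\le B$. The parameter is steered by the model function

$$\tau(\lambda)=M+\min\{qz,-z\},\qquad z=\sigma(\lambda-c), \tag{3.2}$$

where $c\in\Lambda$ and $\sigma\ne0$. Its graph is a tent with apex $(c,M)$, and the sign of $\sigma$ determines which side is steeper. We shall maintain $m\le\tau$ on $\Lambda$.

### 3.2 The algorithm

Lowering one side of a nearly symmetric tent by $D$ lowers its apex by about $D/2$. This is the origin of the factor two. A much steeper affine function, however, may barely lower the apex. We therefore call the solver slightly down the flatter side. Steep answers of one sign then give enough progress, and steep answers of the other sign allow us to steepen the tent, which cannot happen too often.

Let $\Pi$ denote projection onto $\Lambda$.

**Algorithm 1**

1. Set $\mathcal X=\{x_0\}$, $(c,M,\sigma)=(a,2B,S)$ and $D=B$.
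2. Begin a *sweep*: set
$$\mu=\Pi\Big(c+\frac{D}{(1+q)\sigma}\Big),\qquad h=\sigma(\mu-c),\qquad H=0.$$
3. Choose $x\in\mathcal X$ with $L(x,\mu)=m(\mu)$. Compute $x^+=T_\mu x$, add it to $\mathcal X$, and set
$$H^+=M-h-L(x^+,\mu),\qquad s=\frac{\phi(x^+)-\delta^2}{\sigma}.$$
4. Select the first applicable row of Table 1. If there is none, set $H=H^+$ and go to 3.
5. Replace $(c,M,\sigma)$ by $(\Pi(c+z^*/\sigma),\,M',\,\sigma')$.
6. If the row was R1, output $\eta=1/\mu$ and $x^+$, and replace $D$ by $D/q$. In every case go to 2.

*Table 1. Updates at the end of a sweep.*

| Row | Condition | $z^*$ | $M'$ | $\sigma'$ |
|---|---|---|---|---|
| R1 | $H^+<H+D$ | $0$ | $M-\frac{(1-\gamma)H}{1+q}$ | $\gamma\sigma$ |
| R2 | $s\ge q$ | $\frac{H+D}{1+q}$ | $M-z^*$ | $\sigma$ |
| R3 | $-q^2\le s\le-1$ | $-\frac{H^++(1+s)h}{q-s}$ | $M+qz^*$ | $\sigma$ |
| R4 | $s<-q^2$ | $-\frac{H+(1-q^2)h}{q+q^2}$ | $M+qz^*$ | $-q\sigma$ |
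| R5 | $H^+\ge\nu D$ | $0$ | $M-\frac{(1-\gamma)H^+}{1+q}$ | $\gamma\sigma$ |

A *step* always means one application of the solver. An occurrence of R1 is called a *stall*. Before the $n$th step of a sweep,

$$0\le h\le\frac D{1+q},\qquad (n-1)D\le H<\nu D. \tag{3.3}$$

In particular, a sweep has at most $\nu$ steps.

Call an affine function *admissible* if it is at least $m$ on $\Lambda$. Admissibility is preserved by convex combinations and by enlarging $\mathcal X$. Within a sweep we write

$$\ell_{t,V}=M-h-V+t(z-h),$$

so that $L(x^+,\cdot)=\ell_{s,H^+}$.

**Lemma 3.1** The algorithm has the following properties.

(a) At all times $m\le\tau$ on $\Lambda$, and hence $U\le M$. Before every step, $\ell_{s_0,H}$ is admissible for some $s_0\in[-1,q)$.

(b) Always $|\phi(x^+)-\delta^2|\le S$ and $|\sigma|\le S$.

(c) Let $\theta=(1+q)/(1-\gamma)$. A sweep of $n$ steps satisfies

$$\theta\,\frac{M-M'}D\ge\begin{cases}n-1&\text{for R1},\\ n&\text{for R2 and R3},\\ n-2&\text{for R4},\\ \nu&\text{for R5}.\end{cases}$$

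*Proof.* (a) Initially $\tau\ge B\ge m$ on $\Lambda$. Suppose that $m\le\tau$ at the start of a sweep. Then $M+qz$ and $M-z=\ell_{-1,0}$ are admissible. The sweep continues only when $-1<s<q$, which proves the claim about $s_0$.

If a step is not a stall, then $H^+\ge H$. Convex combinations of $\ell_{s_0,H}$ and $\ell_{s,H^+}$ then show that

$$\ell_{t,H}\text{ is admissible for every }t\text{ between }s_0\text{ and }s. \tag{3.4}$$

Projecting the centre of a tent onto $\Lambda$ can only raise the tent on $\Lambda$. It therefore suffices to check the new tent before this projection.

*Rows R1 and R5.* There is an admissible $\ell_{t,V}$ with $t\in[-1,q]$, where $V=H$ for R1 and $V=H^+$ for R5. Put $p=V/(1+q)$. At a point where $\tau>M-p$ we have $-p/q<z<p$, hence $tz\le qp$ and

$$\ell_{t,V}=M-V-(1+t)h+tz\le M-p.$$

Thus $m\le M-p$ on all of $\Lambda$. It follows that $m\le(1-\gamma)(M-p)+\gamma\tau$, and the right-hand side is the new tent.

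*Row R2.* We claim that $M-(H+D)+qz$ is admissible. If $h=D/(1+q)$, this function is $\ell_{q,H}$, and (3.4) applies. Otherwise the projection defining $\mu$ is active, so $z\le h$ on $\Lambda$. There,

$$m\le\ell_{s,H^+}\le\ell_{q,H^+}\le M-(H+D)+qz.$$

The claim follows. This line meets $M-z$ at $(z^*,M')$, and the two lines form the new tent.

*Row R3.* The admissible lines $\ell_{s,H^+}$ and $M+qz$ meet at $(z^*,M')$. Since $s\le-1<q$, the line of slope $-1$ through that point is a convex combination of them.

*Row R4.* By (3.4), $\ell_{-q^2,H}$ is admissible. It meets $M+qz$ at $(z^*,M')$. The slopes of these lines with respect to $\lambda$ are $-q^2\sigma=q\sigma'$ and $q\sigma=-\sigma'$, as required.

(b) Since $\psi\ge0$ and $L(x^+,\mu)\le L(x,\mu)\le P(x_0)$, we have

$$-\delta^2\le\phi(x^+)-\delta^2\le P(x_0)/a.$$

Only R4 increases $|\sigma|$, and in that case $|\sigma'|<q^2|\sigma|<|s\sigma|\le S$.

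(c) Rows R1, R2 and R5 follow directly from Table 1 and (3.3). For the other two, note that $(q^2-1)h\le\gamma D$. In R3 we have $H^+\ge nD$ and $q-s\le q(1+q)$, so

$$M-M'\ge\frac{(n-\gamma)D}{1+q}\ge\frac{nD}\theta.$$

In R4,

$$M-M'\ge\frac{(n-1-\gamma)D}{1+q}\ge\frac{(n-2)D}\theta.\qquad\square$$

### 3.3 Convergence and total cost

Let $D_j=Bq^{-j}$ be the threshold after $j$ stalls. At the $j$th stall, write

$$\lambda_j=1/\eta_j=\mu,\qquad x_j=x^+,\qquad e_j=e(x,\mu).$$

Let $M_j$ and $U_j$ be the values of $M$ and $U$ immediately after the corresponding update. Although $e_j$ cannot be observed, a stall implies that it is small.

**Lemma 3.2** At the $j$th stall, $\omega(e_j)<D_{j-1}$ and

$$U_j-d(\lambda_j)\le e_j+(\nu+2)D_{j-1}, \tag{3.5}$$

$$M_j-d^*\le\min\{e_j,E_0\}+(\nu+2)D_{j-1}. \tag{3.6}$$

*Proof.* Admissibility of $\ell_{s_0,H}$, the condition of R1 and (2.1) give

$$M-h-H-D<L(x^+,\mu)\le L(x,\mu)\le M-h-H.$$

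Hence $\omega(e_j)\le L(x,\mu)-L(x^+,\mu)<D$. By (3.3), also

$$U_j\le M_j\le M\le L(x,\mu)+(\nu+2)D.$$

Finally, $L(x,\mu)=d(\mu)+e_j\le d^*+e_j$, and $L(x,\mu)$ is at most the initial value $d^*+E_0$ of $U$. □

**Lemma 3.3** Suppose that a sweep begins after $N$ steps and $k$ stalls. Let $G=M-d^*\ge0$ at that moment, and define

$$w(t)=\max\{1/D_j:\ 1\le j\le k,\ e_j>t\},$$

with $\max\emptyset=0$. Then $w(t)\le\min\{q/\omega(t),\,1/D_k\}$ for $t>0$, and

$$N\le\frac{2+12\gamma}{q}\int_{\min\{G,E_0\}}^{E_0}w(t)\,dt+12\alpha(k+1). \tag{3.7}$$

*Proof.* If $e_j>t$, then $\omega(t)<D_{j-1}=qD_j$ by Lemma 3.2. This gives the bound on $w$.

Let $g$ and $r$ be the numbers of completed sweeps of types R4 and R5. The current slope satisfies $|\sigma|=Sq^g\gamma^{r+k}\le S$, so $g\le\alpha(r+k)$.

Let $\tilde N\ge N$ be the step count obtained by charging $\nu$ steps to every sweep of type R5. Then $r\le\tilde N/\nu$, and therefore

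$$2g\le\gamma\tilde N+2\alpha k.$$

Put $G_0=2B-d^*$, $G_j=M_j-d^*$ for $1\le j\le k$, and $G_{k+1}=G$. Summing Lemma 3.1(c) gives $\tilde N\le\theta\Sigma+2g+k$, and hence

$$(1-\gamma)\tilde N\le\theta\Sigma+(2\alpha+1)k,\qquad\text{where }\ \Sigma=\sum_{j=0}^k\frac{G_j-G_{j+1}}{D_j}. \tag{3.8}$$

Write $p_j=1/D_j-1/D_{j-1}=\gamma/D_{j-1}$. Summation by parts and (3.6) yield

$$\Sigma=\frac{G_0-G}{B}+\sum_{j=1}^k(G_j-G)p_j\le2+(\nu+2)\gamma k+\sum_{j=1}^k\big(\min\{e_j,E_0\}-G\big)_+p_j.$$

The last sum is the integral of $\sum_{j:e_j>t}p_j$ over $[\min\{G,E_0\},E_0]$. Since the $p_j$ are positive and telescope, this integrand is at most $w(t)$.

Now insert this into (3.8). We have $\theta\le3$, $1/(1-\gamma)\le4/3$ and $(\nu+2)\gamma\le2\alpha+1$. The terms outside the integral thus contribute at most

$$8+\tfrac{16}3(2\alpha+1)k\le12\alpha(k+1).$$

For the coefficient of the integral, observe that

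$$\frac{q\theta}{1-\gamma}=\frac{(1+\gamma)(2+\gamma)}{(1-\gamma)^2}\le2+12\gamma.$$

Indeed, the middle expression is convex on $[0,1/4]$, and equality holds at both endpoints. □

We can now state the main result. Set $\mathcal L(\varepsilon)=\log\big(B/\omega(\varepsilon/2)\big)$, which is at least $\log2$ for $0<\varepsilon<E_0$.

**Theorem 3.4** Let Assumptions 2.1 and 2.3 hold, and let $\gamma\in(0,1/4]$. There is a constant $C_\gamma=O(\gamma^{-2}\log^2(1/\gamma))$, depending only on $\gamma$, such that Algorithm 1 has the following properties.

(a) It produces infinitely many outputs. We have $U_j\downarrow d^*$, $d(\lambda_j)\to d^*$ and $e_j\to0$. Every accumulation point of $\{\eta_j\}$ is a generalized solution of (1.3).

(b) For every $0<\varepsilon<E_0$, the inequality $U-d^*\le\varepsilon$ holds after at most

$$(2+12\gamma)\,I(\varepsilon)+C_\gamma\,\mathcal L(\varepsilon)$$

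solver steps. If $\phi$ and $\psi$ are convex, the point $\bar x$ in (3.1) then satisfies

$$J_{\eta^\dagger}(\bar x)-F(\eta^\dagger)\le\eta^\dagger\varepsilon,\qquad|\phi(\bar x)-\delta^2|\le\varepsilon/\rho.$$

(c) For every $0<\varepsilon<E_0$, an output with $U_j-d(\lambda_j)\le2\varepsilon$ is produced within

$$(2+12\gamma)\Big(I(\varepsilon)+\frac{\varepsilon}{\omega(\varepsilon)}\Big)+C_\gamma\,\mathcal L(\varepsilon)$$

steps, after which all outputs satisfy this inequality.

*Proof.* (a) If there were only $k$ stalls, then $w\le1/D_k$ and (3.7) would bound the total number of steps. This is impossible, since the algorithm performs infinitely many sweeps.

From $\omega(e_j)<D_{j-1}\to0$ we obtain $e_j\to0$. Since $d(\lambda_j)\le d^*\le U_j$, inequality (3.5) gives the other two limits. The last claim follows from continuity of $d$ and Lemma 2.2.

(b) By (a), there is a last sweep at whose beginning $U-d^*>\varepsilon$. Apply Lemma 3.3 at that moment. Since $G>\varepsilon$,

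$$N\le(2+12\gamma)I(\varepsilon)+12\alpha(k+1).$$

If $k\ge1$, monotonicity of $U$ and (3.5) give $\varepsilon<e_k+(\nu+2)D_{k-1}$. Thus either $e_k>\varepsilon/2$, in which case $D_{k-1}>\omega(\varepsilon/2)$, or $(\nu+2)D_{k-1}>\varepsilon/2\ge\omega(\varepsilon/2)$. In both cases, and trivially for $k=0$,

$$k\le1+\frac{\log(\nu+2)+\mathcal L(\varepsilon)}{\log q}. \tag{3.9}$$

The last sweep adds at most $\nu$ steps. As $\nu$ and $\alpha\log(\nu+2)/\log q$ are $O(\alpha^2)$, the stated count follows. The estimates for $\bar x$ follow from (3.1) and Lemma 2.4.

(c) Put $D^*=\min\{\omega(\varepsilon),\varepsilon/(\nu+2)\}<B$, and let $k\ge1$ be the first index with $D_k\le D^*$. For $j\ge k+1$, Lemma 3.2 gives $e_j<\varepsilon$ and $U_j-d(\lambda_j)\le2\varepsilon$.

Apply Lemma 3.3 at the beginning of the sweep that ends with stall $k+1$. Since $1/D_k<q/D^*$,

$$\int_0^{E_0}w(t)\,dt\le q\Big(I(\varepsilon)+\frac{\varepsilon}{D^*}\Big)\le q\Big(I(\varepsilon)+\frac\varepsilon{\omega(\varepsilon)}+\nu+2\Big).$$

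Moreover $D_{k-1}>D^*\ge\omega(\varepsilon/2)/(\nu+2)$, so (3.9) holds again. Adding the at most $\nu$ steps of this sweep completes the proof. □

The first part of the next corollary treats the setting of Jin *et al.* (2012, Theorem 3.5). The second includes discretized $L^1$–TV models with coercive $J_\eta$.

**Corollary 3.5** Let the assumptions of Theorem 3.4 hold.

(a) If $\psi(x_\eta)$ is continuous and (1.3) has a unique solution $\eta^\dagger$, then $\eta_j\to\eta^\dagger$, $J_{\eta_j}(x_j)-F(\eta_j)\to0$ and $\phi(x_j)\to\delta^2$.

(b) If $\phi$ and $\psi$ are convex, the points $\bar x_j$ given by (3.1) at the stalls are bounded. Each weak accumulation point minimizes $J_{\eta^\dagger}$ and has fidelity exactly $\delta^2$.

*Proof.* (a) The first two limits follow from Theorem 3.4(a), Lemma 2.2 and $e(x_j,\lambda_j)\le e_j$. For every $\lambda>0$,

$$d(\lambda)\le L(x_j,\lambda)\le d(\lambda_j)+e_j+(\phi(x_j)-\delta^2)(\lambda-\lambda_j).$$

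Hence every accumulation point of the bounded sequence $\phi(x_j)-\delta^2$ is a supergradient of $d$ at $\lambda^\dagger$. It must equal $d'(\lambda^\dagger)=0$.

(b) By Lemma 2.4, $J_{\eta^\dagger}(\bar x_j)\to F(\eta^\dagger)$ and $\phi(\bar x_j)\to\delta^2$. Coercivity gives boundedness. By lower semicontinuity, a weak accumulation point $x$ satisfies $\phi(x)\le\delta^2$ and $\eta^\dagger\psi(x)\le F(\eta^\dagger)-\delta^2$. Since $J_{\eta^\dagger}(x)\ge F(\eta^\dagger)$, both are equalities. □

**Remark 3.6** Asymptotically, only the speed of the solver near the correct parameter matters. Suppose that (2.1) also holds with a better function $\omega_1$, of the same type, in a neighbourhood of the maximizers of $d$ in $\Lambda$. By Theorem 3.4(a), there is a $k_0$ with $\omega_1(e_j)<D_{j-1}$ for $j>k_0$. Then $w\le q/\omega_1+1/D_{k_0}$, and (3.9) holds with $\omega_1$ whenever $k>k_0$. Thus Theorem 3.4(b) holds with $\omega_1$, up to an additive constant independent of $\varepsilon$.

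Restarting removes the choice of $\gamma$.

**Corollary 3.7** For $i=0,1,\dots$, run Algorithm 1 for $2^i$ steps with $\gamma_i=1/(i+4)$, retaining $\mathcal X$ between runs. Then $U-d^*\le\varepsilon$ after at most $(2+o(1))I(\varepsilon)$ steps as $I(\varepsilon)\to\infty$. This holds uniformly over all problems, solvers and tolerances that satisfy Assumptions 2.1 and 2.3 and $\mathcal L(\varepsilon)\le I(\varepsilon)^{1/2}$.

*Proof.* The proof of Theorem 3.4 is unchanged if $\mathcal X$ initially contains further points and $E_0$ is replaced by the initial value of $U-d^*$.

Suppose that $U-d^*>\varepsilon$ after $N\ge2$ steps. Let run $i$ contribute $n_i\le2^i$ of them, reducing this gap from $E_i$ to $E_{i+1}$. Apply Theorem 3.4(b) with tolerances increasing to $E_{i+1}$, and divide by $1+6\gamma_i$. This gives

$$(1-6\gamma_i)n_i\le2\int_{E_{i+1}}^{E_i}\frac{dt}{\omega(t)}+C_{\gamma_i}\mathcal L(\varepsilon).$$

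Summing over $i\le\log_2N$, we obtain, with an absolute constant $C$,

$$N\le2I(\varepsilon)+\frac{CN}{\log N}+C\mathcal L(\varepsilon)\log^4N.$$

If $N\ge I(\varepsilon)$, then $\mathcal L(\varepsilon)\le N^{1/2}$, and the last two terms are $o(N)$. □

## 4. Examples and discussion

### 4.1 Example 1: linearly convergent solvers

Suppose that one step, or one cycle of a restarted method, multiplies $J_\eta-F(\eta)$ by at most $1-\kappa$, uniformly on $\Lambda$. Then $\omega(t)=\kappa t$, and the count in Theorem 3.4(b) is

$$\frac{2+12\gamma}{\kappa}\log\frac{E_0}\varepsilon+C_\gamma\log\frac{2B}{\kappa\varepsilon}.$$

The value of $\kappa$ need not be known. For comparison, logarithmically many inner minimizations to full accuracy give a bound of order $\kappa^{-1}\log^2(1/\varepsilon)$.

### 4.2 Example 2: proximal steps

Let $X$ be a Hilbert space and let $\phi,\psi$ be convex. A proximal point step of size $1/\beta$ satisfies

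$$J_\eta(T_\lambda x)\le J_\eta(v)+\tfrac\beta2\|v-x\|^2\quad\text{for all }v.$$

So does a proximal gradient step when $\nabla\phi$ is $\beta$-Lipschitz, as in $L^2$–$\ell^1$ and the elastic net; cf. Nesterov (2013).

All relevant points and minimizers lie in the bounded set $\{\psi+a\phi\le P(x_0)+b\delta^2\}$. Let $R>0$ bound its diameter, and put $A=b\beta R^2$. Taking $v=x+u(x_\eta-x)$ with $u\in[0,1]$ shows that an error $t$ decreases by at least $ut-Au^2/2$. Hence (2.1) holds with

$$\omega(t)=\tfrac12\min\{t,t^2/A\}.$$

As $\varepsilon\to0$, the benchmark is $(2+o(1))A/\varepsilon$. By Corollary 3.7, the same accuracy with the parameter unknown takes at most $(4+o(1))A/\varepsilon$ steps.

### 4.3 Example 3: the factor two is necessary

By a *hull method* we mean a deterministic method that knows $\delta$, $\Lambda$, $x_0$ and $\omega$, and accesses the model only as follows. It may evaluate $\phi$ and $\psi$ at, and apply any $T_\lambda$ to, points in the convex hull of $x_0$ and the earlier solver outputs. It must return a point of that hull. Algorithm 1 with output $\bar x$ is a hull method. So are nested bisection, secant and model function iterations with warm starts and stopping tests based on these values.

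**Theorem 4.1** Let $0<\Delta\le\varepsilon<1$ and $\omega(t)=\min\{t,\Delta\}$. For every hull method and every integer $0\le N<2(1-\varepsilon)/\Delta$, there are a convex polyhedral model on $\mathbb R^2$ and a solver satisfying Assumptions 2.1 and 2.3, with

$$E_0=1,\qquad B=30,\qquad I(\varepsilon)=(1-\varepsilon)/\Delta,$$

for which the point $x$ returned after at most $N$ steps satisfies $P(x)-d^*\ge e(x,\lambda^\dagger)>\varepsilon$.

*Proof.* Write $x=(\xi,\zeta)$. Take $\phi(x)=|\xi|$, $\delta^2=2$, $\Lambda=[1,5]$ and $x_0=(2,6)$. We first prescribe the answers, and then construct a consistent penalty.

Maintain numbers $v_+$ and $v_-$, initially $3$ and $9$, and the convex set

$$W=\Big\{(2+t,\zeta):\ |t|\le1,\ \ \zeta\ge\tfrac{1+t}2v_++\tfrac{1-t}2v_-\Big\}.$$

It contains $x_0$. On $W$ we report $\psi(x)=\zeta$, so that

$$L(x,\lambda)\ge\min\{v_++\lambda,\ v_--\lambda\}\qquad(x\in W). \tag{4.1}$$

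For a new solver query $(x,\lambda)$, choose a sign attaining the minimum in (4.1), lower the corresponding $v_\pm$ by $\Delta$, and return $(2\pm1,v_\pm)$. A repeated query receives its earlier answer. Each answer lowers $L(\cdot,\lambda)$ by at least $\Delta$. The set $W$ only grows, and it contains all points available to the method.

At the end, put

$$\bar v=\tfrac12(v_++v_-)\ge6-\tfrac12N\Delta>5+\varepsilon,\qquad\lambda^\dagger=\tfrac12(v_--v_+)\in(2,4),$$

and define

$$\psi(\xi,\zeta)=\max\{|\zeta|,\ 5-\lambda^\dagger(\xi-2)\}.$$

Assumption 2.1 holds. On $W$ we have $\zeta\ge\bar v-\lambda^\dagger t>5-\lambda^\dagger t>0$, so $\psi=\zeta$ there, in agreement with all reported values. For pairs that were not queried, let $T_\lambda x$ be an exact minimizer. Then (2.1) holds.

We have $L(x,\lambda^\dagger)\ge5$ for all $x$, and $L((2,0),\lambda)=5$ for all $\lambda$. Therefore $d^*=d(\lambda^\dagger)=5$, and Assumption 2.3(a) holds. Since $P(x_0)=6$, we obtain $E_0=1$ and $B=30$. Finally, (4.1) gives $e(x,\lambda^\dagger)\ge\bar v-5>\varepsilon$ for every $x\in W$. □

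For fixed $\varepsilon$ and $\Delta\to0$, these examples have $I(\varepsilon)\to\infty$ and $\mathcal L(\varepsilon)=O(\log I(\varepsilon))$. Thus no hull method satisfies Corollary 3.7, or a bound of the form in Theorem 3.4(b), with a leading constant below two.

## 5. Concluding remarks

Given an interval for the parameter and a solver satisfying (2.1), the discrepancy principle can be realized without exact minimization or error certificates. Continuity and uniqueness are not needed, and convexity is used only to combine computed points. In the regime of Corollary 3.7, the worst-case price of not knowing the parameter is asymptotically a factor of exactly two for hull methods.

Some restrictions remain. The monotone quantities here are the bounds $U_j$, rather than the parameters. The lower bound concerns the class of all solvers satisfying (2.1), and a smaller factor may be possible for a particular rate such as $\omega(t)=\kappa t$. Solvers without a descent property are not covered. The constant $C_\gamma$ has not been optimized, and the algorithm has not been tested numerically.

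## References

Aravkin, A. Y., Burke, J. V., Drusvyatskiy, D., Friedlander, M. P. & Roy, S. (2019) Level-set methods for convex optimization. *Math. Program.*, **174**, 359–390.

Bachoc, F., Cesari, T., Colomboni, R. & Paudice, A. (2022) A near-optimal algorithm for univariate zeroth-order budget convex optimization. arXiv preprint.

Blomgren, P. & Chan, T. F. (2002) Modular solvers for image restoration problems using the discrepancy principle. *Numer. Linear Algebra Appl.*, **9**, 347–358.

Dantzig, G. B. & Wolfe, P. (1960) Decomposition principle for linear programs. *Oper. Res.*, **8**, 101–111.

de Oliveira, W. & Sagastizábal, C. (2014) Level bundle methods for oracles with on-demand accuracy. *Optim. Methods Softw.*, **29**, 1180–1209.

Deng, Q., Lan, G. & Lin, Z. (2024) Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization. arXiv:2412.06319.

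Ito, K. & Kunisch, K. (1992) On the choice of the regularization parameter in nonlinear inverse problems. *SIAM J. Optim.*, **2**, 376–404.

Jin, B., Zhao, Y. & Zou, J. (2012) Iterative parameter choice by discrepancy principle. *IMA J. Numer. Anal.*, **32**, 1714–1732.

Kelley, J. E. (1960) The cutting-plane method for solving convex programs. *J. Soc. Indust. Appl. Math.*, **8**, 703–712.

Kunisch, K. & Zou, J. (1998) Iterative choices of regularization parameters in linear inverse problems. *Inverse Problems*, **14**, 1247–1264.

Li, Q., Sun, D. & Yuan, Y. (2024) An efficient sieving-based secant method for sparse optimization problems with least-squares constraints. *SIAM J. Optim.*, **34**; arXiv:2308.07812.

Ma, C., Ma, J. & Sun, D. (2026) A level set method with secant iterations for the least-squares constrained nuclear norm minimization. arXiv:2603.12812.

Mirciu, D.-E., Benning, M. & Resmerita, E. (2026) Primal-dual methods and acceleration for Morozov and equality constrained regularization. arXiv:2608.27106.

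Morozov, V. A. (1966) On the solution of functional equations by the method of regularization. *Soviet Math. Dokl.*, **7**, 414–417.

Nesterov, Y. (2013) Gradient methods for minimizing composite functions. *Math. Program.*, **140**, 125–161.

Rockafellar, R. T. (1970) *Convex Analysis*. Princeton, NJ: Princeton University Press.

*Selecting weight decay parameters in a single pass* (2026). arXiv:2612.29615.

Xie, J. & Zou, J. (2002) An improved model function method for choosing regularization parameters in linear inverse problems. *Inverse Problems*, **18**, 631–643.
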